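\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\xb}{\bar X}
\newcommand{\eb}{\bar\xi}
\newcommand{\mt}{\tilde\mu}
\newcommand{\ns}{n^\star}
\newcommand{\cl}[1]{\lceil #1\rceil}

\title{High-dimensional Inference with the\\ Upper Confidence Bound Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamaru and Zhang showed that the Upper Confidence Bound (UCB) algorithm is stable. They deduced that Wald intervals for linear combinations $u^\top\mu$ of the arm means are valid when the number of arms $K$ is fixed. We show that stability stops being enough when $K$ grows with the horizon $T$: under mild conditions, the Wald interval is valid for all $u$ if and only if $K=o(\log T)$. We then extend the range to $K=o(T)$ by changing only the center of the interval. The new center averages the first reward of each arm over the reorderings that are compatible with the run. It is exactly unbiased, with exactly uncorrelated coordinates, at every $K$ and $T$. Whenever the best arm is stable, it is asymptotically normal in every direction, with the variance of a fixed design. Ending the analysis at a random time near $T$ removes the stability assumption, and also covers the anytime algorithm UCB1.
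\end{abstract}

\section{Introduction}

Bandit algorithms are most useful when there are too many options to test each at length. The questions asked after such an experiment often involve many arms at once. Examples are the value of a new randomized policy, the difference between two families of treatments, and a main effect in a factorial design. Each is a linear combination $u^\top\mu$ of the arm means with many nonzero coefficients.

Adaptive sampling biases every sample mean. For a single arm under UCB, the bias is asymptotically smaller than the standard error. In an average over arms, the noise cancels and the bias does not. Moreover, UCB is deterministic, so there are no propensities with which to reweight the data.

This paper finds the number of arms at which classical inference with UCB breaks down. It then gives an estimator that can be used as if the design were fixed, in every direction $u$, as long as every arm is pulled many times. The algorithm is left unchanged, and the reward distributions are unknown.

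\subsection{Related Work}

\subsubsection{Multiarmed bandits and the UCB algorithm}
UCB rules go back to Lai and Robbins~\cite{LR85} and Lai~\cite{Lai87}, and the anytime rule UCB1 is due to Auer, Cesa-Bianchi and Fischer~\cite{ACF02}. Following Kalvit and Zeevi~\cite{KalZ21}, Khamaru and Zhang~\cite{KZ24} proved that the pull counts of UCB are stable in the sense of Lai and Wei~\cite{LW82}. Their result holds for fixed $K$, and for $K=T^{o(1)}$ when many arms are near-optimal. Han, Khamaru and Zhang~\cite{HKZ24} gave quantitative versions for Gaussian rewards that allow much larger $K$. Minimax optimal algorithms are unstable~\cite{PK25,CL26}. We describe UCB through the times at which the indices fall below a common level. This device comes from the theory of Gittins indices~\cite{Whi80,Web92}, and a common level also underlies the analysis in~\cite{HKZ24}.

\subsubsection{Statistical inference with adaptively collected data}
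Nie et al.~\cite{Nie18} explained the negative bias of bandit sample means. Wang, Chen and Lu~\cite{WCL26} computed its leading term under UCB, which is of order $(\log T)^{-1/2}$ standard errors for arms that are not uniquely optimal. General remedies include online debiasing~\cite{Des18}, adaptive weighting~\cite{Had21} and simulation~\cite{CBK25}. Shen et al.~\cite{Shen26} obtain efficient inference under a directional form of stability, which they verify for LinUCB. For a two-armed variance-aware UCB, Fan et al.~\cite{Fan24} show that normality holds uniformly in $u$ exactly when the best arm is stable.

Rao--Blackwellizing the first observation is a classical source of unbiased estimators after sequential sampling~\cite{GMS46,Bla47}. Bowden and Trippa~\cite{BT17} used Rao--Blackwellization for response-adaptive trials. Estimators that stay uncorrelated despite a shared random threshold also occur in priority sampling~\cite{DLT07}. We build on these ideas. Our contribution is to show that, with a suitable conditioning, the estimator factorizes over the arms and is efficient in all directions at once.

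\subsection{Failure of the Wald interval: A closer look}
Run UCB on $K$ standard Gaussian arms, with $K\sim c\log T$, and estimate the average of the arm means. Every arm is stable by \cite[Theorem 4.1]{KZ24}, and every sample mean is asymptotically normal. Nevertheless, Theorem~\ref{thm:wald} below shows that the Wald statistic converges to $\mathcal N(-\sqrt{2c},1)$. For $c=2$, which corresponds to about 28 arms at a million rounds, the limiting coverage of the nominal $95\%$ interval is $48\%$.

The standard error in this example is $T^{-1/2}$ for every $K$. With polynomially many arms, a correction must therefore remove all but a polynomially small fraction of the bias. A leading-order formula does not provide this accuracy. We are led to ask:
\begin{center}
\emph{Can UCB data with many arms give the precision of a fixed design\\ for every linear combination of the means?}
\end{center}

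\subsection{Contributions}
We answer this question affirmatively.
\begin{itemize}
\item[(a)] We construct an estimator $\mt$ of $\mu$ that is exactly unbiased and has exactly uncorrelated coordinates. This holds for every index policy whose index is a symmetric function of the arm's own rewards (Theorem~\ref{thm:exact}).
\item[(b)] Under UCB with $K=o(T)$ and a stable best arm, the Wald interval recentered at $u^\top\mt$ is asymptotically exact, uniformly over $u\in\R^K\setminus\{0\}$ (Theorem~\ref{thm:clt}). Without recentering, the sharp range is $K=o(\log T)$ (Theorem~\ref{thm:wald}).
\item[(c)] If a small random number of final rounds is left out, no stability assumption is needed, and the data may also come from UCB1 (Theorem~\ref{thm:free}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} defines the model and the estimator. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:free} removes the stability assumption. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists open problems. The appendices prove the corollaries and two lemmas.

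\section{Problem set up}\label{sec:setup}

There are $K\ge2$ arms. The $i$th pull of arm $a$ yields $X_{a,i}$. These variables are independent, and those of arm $a$ have a common law with mean $\mu_a$ and variance $\sigma_a^2$. Arm $1$ has the largest mean, possibly tied, and $\Delta_a=\mu_1-\mu_a$. Let $\xb_a(k)$ and $\hat\sigma_a^2(k)$ be the mean and variance (with divisor $k$) of the first $k$ rewards of arm $a$. Let $n_{a,t}$ be its number of pulls in the first $t$ rounds.

\begin{algorithm}[h]
\caption{UCB algorithm with exploration rate $\gamma$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $I_a(0)=\infty$ and $I_a(k)=\xb_a(k)+\gamma/\sqrt k$ for $k\ge1$.
\STATE In round $t+1$, pull an arm maximizing $I_a(n_{a,t})$, breaking ties by a fixed rule.
\end{algorithmic}
\end{algorithm}

The algorithm of \cite{KZ24} has $\gamma=\sqrt{2\log T}$. With $z$ the $1-\alpha/2$ normal quantile, the Wald interval at time $t$ is
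\[
\sum_a u_a\xb_a(n_{a,t})\pm z\,\hat s_t(u),\qquad
\hat s_t^2(u)=\sum_a\frac{u_a^2\,\hat\sigma_a^2(n_{a,t})}{n_{a,t}}.
\]
Limits are taken as $T\to\infty$. The number of arms, the reward laws, the time $t$ and the deterministic direction $u\neq0$ may all depend on $T$ arbitrarily. In particular, our limit statements are uniform in $u$. Following \cite{KZ24}, arm $1$ is \emph{stable at time $t$} if $n_{1,t}/\ns\to1$ in probability for some deterministic $\ns\to\infty$.

\subsection{The reordering estimator}
For $t\ge K$ and $\ell\in\R$, define the \emph{level} and the \emph{passage times}
\[
L_t=\min_{K\le s\le t}\ \max_a I_a(n_{a,s}),\qquad
\tau_a(\ell)=\inf\{k\ge1: I_a(k)\le\ell\}.
\]
Every index has been at or below $L_t$ by time $t$, so $\tau_a(L_t)\le n_{a,t}$.

\begin{definition}\label{def:est}
Suppose $k=\tau_a(\ell)<\infty$. A permutation $\pi$ of $\{1,\dots,k\}$ is \emph{admissible} if, for every $j<k$, the index computed from $X_{a,\pi(1)},\dots,X_{a,\pi(j)}$ exceeds $\ell$. Let $\mt_a(\ell)$ be the average of $X_{a,\pi(1)}$ over the admissible permutations. The \emph{reordering estimator} at time $t$ is
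\[
\mt_t=\big(\mt_1(L_t),\dots,\mt_K(L_t)\big)^\top .
\]
\end{definition}

The identity permutation is admissible, so the average is well defined. Averaging over all permutations would give the sample mean. The estimator has no tuning parameter, and the arms are linked only through the number $L_t$.

\section{Main results}\label{sec:main}

Our first result is not asymptotic. A \emph{symmetric index policy} is Algorithm~\ref{alg} with $I_a(k)$, $k\ge1$, replaced by any real measurable symmetric function of $X_{a,1},\dots,X_{a,k}$. The function may depend on $a$, $k$ and $T$. Examples are MOSS and the fixed-horizon versions of KL-UCB and UCB-V.

\begin{theorem}\label{thm:exact}
Consider any symmetric index policy, any $t\ge K$, and any reward laws with finite means. For every nonempty set $A$ of arms,
\[
\E\prod_{a\in A}\big(\mt_a(L_t)-\mu_a\big)=0 .
\]
In particular, $\mt_t$ is unbiased and its coordinates are uncorrelated.
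\end{theorem}

The vector of first rewards has the same property, but it ignores almost all the data. We next show that under UCB the reordering estimator loses nothing to first order.

\subsection{Statistical inference}
We assume that, for a constant $\sigma_0>0$,
\begin{subequations}\label{ass}
\begin{align}
&\E e^{\lambda(X_{a,1}-\mu_a)}\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\R,\quad\text{and}\quad \sigma_a\ge\sigma_0,\qquad\text{for all }a;\label{assA}\\
&\gamma^2/(2\log T)\to1,\qquad K/T\to0,\qquad \max_a\Delta_a/\gamma\to0.\label{assB}
\end{align}
\end{subequations}
The sub-Gaussian constant in \eqref{assA} is the one for which the bonus is calibrated; \cite{KZ24} allows any bounded constant. The last two conditions in \eqref{assB} make each arm receive many pulls. Some such requirement is needed for normality even in a fixed design. If arm $1$ is stable with normalizer $\ns$, put
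\[
\ns_a=\Big(\frac1{\sqrt{\ns}}+\frac{\Delta_a}{\gamma}\Big)^{-2},\qquad V=\sum_a\frac{u_a^2\sigma_a^2}{\ns_a}.
\]

\begin{theorem}\label{thm:clt}
Run Algorithm~\ref{alg} under \eqref{ass}. Suppose that arm $1$ is stable at a deterministic time $t\in[K,T]$. Then
\begin{equation}\label{eq:oracle}
u^\top\mt_t=\sum_a u_a\xb_a(\cl{\ns_a})+o_P(\sqrt V),\qquad \hat s_t^2(u)/V\xrightarrow{p}1 .
\end{equation}
Moreover, $u^\top(\mt_t-\mu)/\hat s_t(u)\xrightarrow{d}\mathcal N(0,1)$. Hence the interval $\mathcal C_t(u)=[u^\top\mt_t\pm z\,\hat s_t(u)]$ satisfies
\begin{equation}\label{eq:cover}
\sup_{u\ne0}\big|\Prob\big(u^\top\mu\in\mathcal C_t(u)\big)-(1-\alpha)\big|\to0 .
\end{equation}
\end{theorem}

The sum in \eqref{eq:oracle} is the estimator from a nonadaptive experiment with $\cl{\ns_a}$ observations on arm $a$. The interval $\mathcal C_t(u)$ has exactly the length of the Wald interval, and this length cannot be improved.

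\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:clt}, let the rewards be Gaussian and put $h_a=u_a\sigma_a^2/(\ns_a\sqrt V)$. Consider any interval based on the first $t$ rounds with half-length $c\,\hat s_t(u)$, where $c$ is constant. If its asymptotic coverage is at least $1-\alpha$ under the means $\mu+sh$ for every fixed $s\in\R$, then $c\ge z$.
\end{corollary}

The next theorem shows when recentering is necessary.

\begin{theorem}\label{thm:wald}
Assume the conditions of Theorem~\ref{thm:clt} with $t=T$. Suppose also that $K=o(T/\sqrt{\log T})$ and $\max_a\Delta_a=o((\log T)^{1/4})$. Then there are variables $Z_T\xrightarrow{d}\mathcal N(0,1)$ such that
\[
\frac{\sum_au_a(\xb_a(n_{a,T})-\mu_a)}{\hat s_T(u)}=Z_T-b(u)+o_P\Big(\frac{\sqrt K}{\gamma}\Big),
\qquad b(u)=\frac{2}{\gamma\sqrt V}\sum_a\frac{u_a\sigma_a^2}{\sqrt{\ns_a}} .
\]
The Wald interval satisfies \eqref{eq:cover} if and only if $K=o(\log T)$. If $K/\log T\to\infty$, its coverage tends to zero for $u_a=\sqrt{\ns_a}$.
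\end{theorem}

Up to a small power of $T$ arms there is also a closed-form repair, which costs a factor $(1-\delta)^{-1/2}$ in length: drop the last rewards of every arm.

\begin{corollary}\label{cor:trim}
For each $\delta\in(0,1/2)$ there is $\kappa>0$ with the following property. Under the conditions of Theorem~\ref{thm:clt}, if $K\le T^\kappa$, the Wald interval computed from the first $\cl{(1-\delta)\tau_a(L_t)}$ rewards of each arm satisfies \eqref{eq:cover}.
\end{corollary}

\subsection*{Comparison to prior work}
Theorem 3.2 of \cite{KZ24} treats a fixed direction and fixed $K$. Theorem 4.2 of \cite{HKZ24} allows growing $K$, for Gaussian rewards and one arm at a time. Theorem~\ref{thm:wald} shows that these results do not extend to general directions beyond $K=o(\log T)$. The order of the per-arm bias behind this threshold agrees with \cite{WCL26}. Theorem~\ref{thm:clt} covers all directions for $K=o(T)$, with no parametric model for the rewards and no structure on $\mu$. We know of no earlier estimator for unmodified UCB that was shown to be both exactly unbiased and efficient, even for $K=2$.

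\subsubsection*{Computing the estimator}
For binary rewards, admissible orders are lattice paths, and $\mt_a(L_t)$ is a ratio of two path counts. A recursion finds them in $O(n_{a,t}^2)$ arithmetic operations.

In general one can draw $J$ admissible permutations per arm by rejection sampling, and average their first entries. Given the data, the errors are centered and independent across arms, so Theorem~\ref{thm:exact} still holds. The added variance is at most $\sum_au_a^2\sigma_a^2/J=O(TV/J)$, so Theorem~\ref{thm:clt} still holds if $J/T\to\infty$. One draw takes at most $T$ proposals in expectation (Section~\ref{sec:pf1}), so the expected cost is polynomial.

\section{Can we do without stability?}\label{sec:free}

Theorem~\ref{thm:clt} assumes that one arm is stable. This holds under the near-optimal arm condition of \cite{KZ24}, without their restriction $K=T^{o(1)}$.

\begin{corollary}\label{cor:near}
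Assume \eqref{ass}, and let $x$ solve $\sum_a(x^{-1/2}+\Delta_a/\gamma)^{-2}=T$. Suppose that, for constants $\beta,B>0$, at least $\beta K$ arms satisfy $\Delta_a\sqrt x/\gamma\le B$. Then arm $1$ is stable at time $T$, and $\mathcal C_T(u)$ satisfies \eqref{eq:cover}.
\end{corollary}

That condition involves the unknown gaps. It can be avoided, because on every instance arm $1$ is stable at all but a vanishing fraction of times.

\begin{theorem}\label{thm:free}
Assume \eqref{ass} and fix $\delta\in(0,1/2)$. Draw $t$ uniformly from the integers in $[(1-\delta)T,T]$, independently of the data.
\begin{itemize}
\item[(a)] Under Algorithm~\ref{alg}, the interval $\mathcal C_t(u)$ satisfies \eqref{eq:cover}.
\item[(b)] Suppose instead that the data come from $T$ rounds of UCB1, whose index after $s$ rounds is $\xb_a(n_{a,s})+\sqrt{2\log s/n_{a,s}}$. Put $t_0=\max(K,\cl{T/\log T})$. Replay $t$ rounds of Algorithm~\ref{alg} with $\gamma=\sqrt{2\log t_0}$, giving each arm its logged rewards in order. With probability tending to one, no arm runs out of rewards. The resulting interval $\mathcal C_t(u)$, taken to be $\R$ if an arm runs out, satisfies \eqref{eq:cover}.
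\end{itemize}
\end{theorem}

The price is that up to $\delta T$ rounds are left out. The interval has the Wald length at time $t$, and we do not claim that this is close to the Wald length at time $T$ on every instance.

\section{Proofs of Theorems}\label{sec:proofs}

Write $\xi_{a,i}=X_{a,i}-\mu_a$, $S_a(k)=\sum_{i\le k}\xi_{a,i}$, $\eb_a(k)=S_a(k)/k$ and $F(\ell)=\sum_a\tau_a(\ell)$. We let the policy continue past round $T$. Let
\[
H_a(k)=\big(k,\ \text{the multiset }\{X_{a,1},\dots,X_{a,k}\},\ X_{a,k+1},X_{a,k+2},\dots\big)
\]
be the rewards of arm $a$ with the order of the first $k$ erased. It determines $I_a(j)$ and $H_a(j)$ for all $j\ge k$. Given $H_a(k)$, the erased order is uniform.

The following two lemmas are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:path}
For any symmetric index policy and $t\ge K$, we have $L_t\le\ell$ if and only if $F(\ell)\le t$. In that case $\tau_a(\ell)\le n_{a,t}$ for all $a$; otherwise $n_{a,t}\le\tau_a(\ell)$ for all $a$. Also, $I_a(n_{a,t}-1)\ge L_t$.
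\end{lemma}

\begin{lemma}\label{lem:one}
Consider one arm of Algorithm~\ref{alg} under \eqref{ass}, and drop its subscript. Let $\nu\to\infty$ with $\nu\le4T$. Put $\ell=\mu+\gamma/\sqrt\nu$ and $\tau=\tau(\ell)$. For large $T$:
\begin{itemize}
\item[(a)] $\Prob(\tau\le\nu/100)\le T^{-3/4}$.
\item[(b)] For each fixed $\delta>0$, $\Prob(|\tau/\nu-1|>\delta)\le T^{-\kappa}$ for some $\kappa=\kappa(\delta)>0$. Also, $\tau/\nu\to1$ in $L^p$ for every $p<\infty$.
\item[(c)] $\mt(\ell)-\mu=\E[\xi_1\mid H(\tau)]=\eb(\cl\nu)+R+R'$, where $R$ and $R'$ are centered functions of the rewards of this arm, $\|R\|_2=o(\nu^{-1/2})$ and $\|R'\|_1\le CT^{-9/16}$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:one} holds along every sequence of laws and values of $\nu$. Its conclusions are therefore uniform over arms, as are all single-arm limits below. Averages of i.i.d.\ variables form a reverse martingale, so under \eqref{assA} Doob's inequality gives, for $p\ge2$,
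\begin{equation}\label{eq:doob}
\Big\|\sup_{k\ge m}|\eb_a(k)|\Big\|_p\le\frac{C_p}{\sqrt m},\qquad
\Big\|\max_{j\le k\le m}|\eb_a(k)-\eb_a(m)|\Big\|_2\le2\Big(\frac1j-\frac1m\Big)^{1/2}.
\end{equation}
The first bound also holds for the averages of $\xi_{a,i}^2-\sigma_a^2$.

Finally, for $x>0$ let
\[
\ell(x)=\mu_1+\gamma/\sqrt x,\qquad \nu_a(x)=(x^{-1/2}+\Delta_a/\gamma)^{-2},\qquad f(x)=\sum_a\nu_a(x).
\]
Then $\ell(x)=\mu_a+\gamma/\sqrt{\nu_a(x)}$ and $x\le f(x)\le Kx$. For $c\ge1$ we have $\nu_a(x)\le\nu_a(cx)\le c\,\nu_a(x)$. If $x\to\infty$ and $x\le4T$, then $\min_a\nu_a(x)\to\infty$, and Lemma~\ref{lem:one}(b) gives
\begin{equation}\label{eq:lln}
F(\ell(x))/f(x)\to1\quad\text{in }L^1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf1}

Fix positive integers $k=(k_a)$ with $\sum_ak_a\le t$, and put $\Lambda=\max_aI_a(k_a)$. Define the events
\begin{align*}
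E_k&=\{\tau_a(L_t)=k_a\text{ for all }a\},\qquad
U_a=\{I_a(j)>\Lambda\text{ for all }j<k_a\},\\
W&=\Big\{\sum_a\inf\{j\ge k_a:I_a(j)\le\ell\}>t\ \text{ for all }\ell<\Lambda\Big\}.
\end{align*}
We claim that
\begin{equation}\label{eq:factor}
E_k=W\cap\bigcap_aU_a,\qquad\text{and } L_t=\Lambda\text{ on this event.}
\end{equation}
On $E_k$ we have $\Lambda\le L_t$. So every $U_a$ holds, and $\tau_a(\Lambda)=k_a$. Thus $F(\Lambda)\le t$, and Lemma~\ref{lem:path} gives $L_t=\Lambda$. When all $U_a$ hold and $\ell<\Lambda$, the sum in $W$ equals $F(\ell)$. Hence $W$ holds too. Conversely, on the right side of \eqref{eq:factor} we have $\tau_a(\Lambda)=k_a$ and $F(\Lambda)\le t<F(\ell)$ for all $\ell<\Lambda$. Thus $L_t=\Lambda$ and $E_k$ holds.

Both $\Lambda$ and $W$ are determined by $(H_a(k_a))_a$. Given this vector, the $K$ erased orders are independent and uniform, and $U_a$ restricts only the order of arm $a$. Put $\mathbf H=(H_a(\tau_a(L_t)))_a$. We conclude from \eqref{eq:factor} that
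\begin{equation}\label{eq:indep}
\text{given $\mathbf H$, the orders are independent and uniform on the admissible ones.}
\end{equation}
Therefore $\E[\prod_{a\in A}\xi_{a,1}\mid\mathbf H]=\prod_{a\in A}(\mt_a(L_t)-\mu_a)$. The product of the $\xi_{a,1}$ is integrable and centered, which proves the theorem. \qed

\medskip
We also justify the cost of rejection sampling. Let $p_a$ be the admissible fraction of the permutations of arm $a$. By \eqref{eq:factor},
$\E[1/p_a;E_k]\le\Prob(W\cap\bigcap_{b\ne a}U_b)$.
The last event is $E_k$ for the policy modified by setting $I_a(j)=\infty$ for $j<k_a$. For fixed $k_a$ these events are therefore disjoint. Summing over $k$ gives $\E[1/p_a]\le t$.

\subsection{Proof of Theorem~\ref{thm:clt}}

\subsubsection{Proof idea}
At a deterministic level the arms are independent. The errors in Lemma~\ref{lem:one}(c) are exactly centered, so they do not accumulate over the arms. The estimator is also a martingale in the level, so Doob's inequality lets us substitute the random level $L_t$.

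\subsubsection{Localizing the level}
Since $n_{1,t}\le T$, eventually $\ns\le2T$. Let $x_\pm=(1\pm\epsilon)\ns$ and $\tau_a^\pm=\tau_a(\ell(x_\pm))$. By Lemma~\ref{lem:path}, $L_t>\ell(x_-)$ implies $n_{1,t}\le\tau_1^-$, and $L_t\le\ell(x_+)$ implies $n_{1,t}\ge\tau_1^+$. For fixed $\epsilon\in(0,1/2)$, both have vanishing probability, by stability and Lemma~\ref{lem:one}(b). We may thus let $\epsilon\to0$ so slowly that
\[
\Ev=\{\ell(x_+)<L_t\le\ell(x_-)\}\quad\text{satisfies}\quad\Prob(\Ev)\to1 .
\]
The two lemmas give
\begin{equation}\label{eq:window}
\tau_a^-\le\tau_a(L_t)\le n_{a,t}\le\tau_a^+\ \text{ on }\Ev,\qquad \max_a\|\tau_a^\pm/\ns_a-1\|_p\to0 .
\end{equation}
On $\Ev$ we have $\sum_a\tau_a^-\le T$, so eventually $\sum_a\ns_a\le2T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
T^{-9/16}\|u\|_1\le T^{-9/16}\sqrt{2TV}/\sigma_0=o(\sqrt V),\qquad
\sum_a|u_a|/\sqrt{\ns_a}\le\sqrt{KV}/\sigma_0 .
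\end{equation}

\subsubsection{The center}
Let $Y=\sum_au_a\eb_a(\cl{\ns_a})$. For $\ell>\mu_1$ let $M(\ell)=\sum_au_a(\mt_a(\ell)-\mu_a)$. Apply Lemma~\ref{lem:one}(c) to each arm with $\nu=\nu_a(x_\pm)$. The variables
$R_a+\eb_a(\cl{\nu_a(x_\pm)})-\eb_a(\cl{\ns_a})$
are independent and centered, with variances $o(1/\ns_a)$. The terms $R'_a$ are controlled by \eqref{eq:l1}. Hence
\begin{equation}\label{eq:ends}
\E|M(\ell(x_\pm))-Y|=o(\sqrt V).
\end{equation}

Let $\G_\ell$ be generated by $(H_a(\tau_a(\ell)))_a$. If $\ell'<\ell$, then $\tau_a(\ell')$ is the first $j\ge\tau_a(\ell)$ with $I_a(j)\le\ell'$. Thus $\G_{\ell'}\subset\G_\ell$. By Lemma~\ref{lem:one}(c) and independence of the arms,
\[
M(\ell)=\E\Big[\sum_au_a\xi_{a,1}\,\Big|\,\G_\ell\Big],
\]
so $M$ is a martingale. Its paths are right-continuous, because a small enough increase of $\ell$ changes neither $\tau_a(\ell)$ nor the admissible set. Doob's inequality and \eqref{eq:ends} give, for every $\eta>0$,
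\[
\Prob\Big(\sup_{\ell(x_+)\le\ell\le\ell(x_-)}|M(\ell)-M(\ell(x_+))|>\eta\sqrt V\Big)
\le\frac{\E|M(\ell(x_-))-M(\ell(x_+))|}{\eta\sqrt V}\to0 .
\]
Hence $M(L_t)=Y+o_P(\sqrt V)$, which is the first part of \eqref{eq:oracle}.

The variable $Y$ is the sum of the independent centered terms $u_a\xi_{a,i}/\cl{\ns_a}$, and its variance is $(1+o(1))V$. The third absolute moments sum to at most
$C\sum_a|u_a|^3/(\ns_a)^2\le C'V^{3/2}/\min_a\sqrt{\ns_a}$.
Lyapunov's theorem gives $Y/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

\subsubsection{The standard error}\label{sec:se}
Define
\[
D_a=\max_{\tau_a^-\le k\le\tau_a^+}\Big|\frac{\ns_a}{k}\hat\sigma_a^2(k)-\sigma_a^2\Big|,\qquad
Q_a=\sup_k\frac1k\sum_{i\le k}\xi_{a,i}^2,\qquad B_a=\{\tau_a^-\le\ns_a/200\}.
\]
By \eqref{eq:doob}, $Q_a$ has bounded moments. By Lemma~\ref{lem:one}(a), $\Prob(B_a)\le T^{-3/4}$. By \eqref{eq:doob} and \eqref{eq:window}, $D_a\to0$ in probability. Off $B_a$ we have $D_a\le200Q_a+1$, so $\E[D_a;B_a^c]\to0$.

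Always $D_a\le\ns_aQ_a+1$. If $\ns_a\le\sqrt T$, H\"older's inequality gives $\E[D_a;B_a]\le CT^{1/2-9/16}\to0$. At most $2\sqrt T$ arms have $\ns_a>\sqrt T$. With probability at least $1-2T^{-1/4}$, the event $B_a$ occurs for none of them. Thus, on $\Ev$,
\[
|\hat s_t^2(u)-V|\le\sum_au_a^2D_a/\ns_a=o_P(V).
\]
Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:wald}}
We keep the preceding notation and write $N_a=n_{a,T}$. On $\Ev$ we have $T\le\sum_a\tau_a^+$, so eventually $\ns\ge T/(2K)$. The additional assumptions then give $\min_a\ns_a/\gamma\to\infty$. On $\Ev$, define $\hat\nu_a$ by $L_T=\mu_a+\gamma/\sqrt{\hat\nu_a}$. We split $\eb_a(N_a)$ into $S_a(N_a)/\hat\nu_a$ and a remainder.

\subsubsection{The martingale term}
For deterministic weights $w_a$, we claim that
\begin{equation}\label{eq:mart}
\sum_aw_a\big(S_a(N_a)-S_a(\cl{\ns_a})\big)=o_P\Big(\big(\textstyle\sum_aw_a^2\ns_a\big)^{1/2}\Big).
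\end{equation}
With $\tau_a^-$ in place of $N_a$, the terms are independent and centered. Their variances are $w_a^2\sigma_a^2\,\E|\tau_a^--\cl{\ns_a}|=o(w_a^2\ns_a)$. Next, $s\mapsto\sum_aw_aS_a(n_{a,s})$ is a martingale in the rounds. By Lemma~\ref{lem:path}, $F(\ell(x_\pm))$ are stopping times at which the counts equal $\tau_a^\pm$. On $\Ev$ they enclose the analysis time. By Doob's inequality, the largest displacement of the martingale between them has second moment at most $4\sum_aw_a^2\,\E(\tau_a^+-\tau_a^-)$. This proves \eqref{eq:mart}. The argument applies at any time $t$ covered by Theorem~\ref{thm:clt}.

Put $c_a=\sqrt{\ns_a/\ns}\le1$ and $r=\sqrt{\ns}\,(L_T-\ell(\ns))/\gamma$. On $\Ev$ we have $r=o(1)$ and $1/\hat\nu_a=(1+rc_a)^2/\ns_a$. Expand the square, and apply \eqref{eq:mart} with $w_a=u_ac_a^j/\ns_a$ for $j=0,1,2$. The coefficients of $r$ and $r^2$ are $O_P(\sqrt V)$, so
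\begin{equation}\label{eq:first}
\sum_au_aS_a(N_a)/\hat\nu_a=Y+o_P(\sqrt V).
\end{equation}

\subsubsection{The bias term}
Fix an arm, drop its subscript, and write $n=\ns_a$. Let
$e=I(N)-L_T=\eb(N)+\gamma(N^{-1/2}-\hat\nu^{-1/2})$.
The remainder is
\begin{equation}\label{eq:rem}
\rho:=\eb(N)-\frac{S(N)}{\hat\nu}=-\frac1\gamma\,S(N)\big(N^{-1/2}+\hat\nu^{-1/2}\big)\big(\eb(N)-e\big).
\end{equation}
Lemma~\ref{lem:path} gives $I(\tau(L_T))\le L_T\le I(N-1)$ and $\tau(L_T)\le N$. Hence
\[
I(N)-I(N-1)\le e\le\eb(N)-\eb(\tau(L_T)).
\]
On $\Ev\setminus B_a$ it follows that
\[
|e|\le2\max_{\tau^--1\le k\le\tau^+}|\eb(k)-\eb(\cl n)|+C\gamma n^{-3/2}=o_P(n^{-1/2}).
\]
Put $\zeta=\sqrt n\,\eb(\cl n)$. By \eqref{eq:rem}, the variable $\gamma\sqrt n\rho+2\zeta^2$ tends to zero in probability on $\Ev\setminus B_a$. On that event its absolute value is at most
\[
C(1+\tau^+/n)\Big(1+\sqrt n\sup_{k\ge n/400}|\eb(k)|\Big)^2,
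\]
which is bounded in $L^2$. So the convergence also holds in $L^1$.

On $\Ev\cap B_a$ we use $|\rho|\le C(1+\tau^+/n)\sup_k|\eb(k)|$. H\"older's inequality gives $\E[|\rho|;\Ev\cap B_a]\le CT^{-9/16}$ and $\E[\zeta^2;B_a]\to0$. Summing over the arms and using \eqref{eq:l1},
\[
\sum_au_a\rho_a=-\frac2\gamma\sum_a\frac{u_a\zeta_a^2}{\sqrt{\ns_a}}+o_P\big((1+\sqrt K/\gamma)\sqrt V\big).
\]
The $\zeta_a^2$ are independent, with means $\sigma_a^2+o(1)$ and bounded variances. They can therefore be replaced by $\sigma_a^2$ within the same error. Add \eqref{eq:first}, and use $\hat s_T^2(u)/V\to1$ and $|b(u)|\le2\sqrt K/\gamma$. This gives the expansion, with $Z_T=Y/\sqrt V+o_P(1)$.

If $K=o(\log T)$, the limit is standard normal for every $u$. For $u_a=\sqrt{\ns_a}$ we have $b(u)=2(\sum_a\sigma_a^2)^{1/2}/\gamma\ge2\sigma_0\sqrt K/\gamma$. Along a subsequence on which $K/\log T$ has a finite positive limit, the coverage thus stays bounded away from $1-\alpha$. Along one on which $K/\log T\to\infty$, it tends to zero. \qed

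\subsection{Proof of Theorem~\ref{thm:free}}

\subsubsection{Stability at most times}
Let $f(x_0)=T/4$ and $f(x_1)=4T$. Then $x_0\ge T/(4K)\to\infty$ and $x_1\le4T$. By Lemma~\ref{lem:one}(b), there is a sequence $\eta\to0$, with $\eta\ge1/\log T$, such that
\[
\|\tau_a(\ell(x))-\nu_a(x)\|_2\le\eta\,\nu_a(x)\qquad\text{for all $a$ and all }x\in[x_0,x_1].
\]
Put $\epsilon=\eta^{1/4}$, and let $y_0<\dots<y_J$ be the points $x_0(1+\epsilon)^j$ in $[x_0,x_1]$. The means $g_j=\E F(\ell(y_j))$ are nondecreasing, and $|g_j/f(y_j)-1|\le\eta$. Since $f(y_J)\ge4T/(1+\epsilon)$, eventually $g_0<T/2$ and $g_J>T$. By independence of the arms,
\[
\operatorname{Var}F(\ell(y_j))\le\eta^2\sum_a\nu_a(y_j)^2\le4\eta^2Ty_j=:s_j^2 .
\]
The $s_j$ form a geometric sequence, so $\sum_js_j\le C\eta T/\epsilon$.

Call an integer \emph{exceptional} if it lies within $s_j/\sqrt\eta$ of $g_j$ for some $j$. There are at most $C\eta^{1/4}T+J+1=o(T)$ such integers. For any other integer $t\in[T/2,T]$, choose $j$ with $g_j<t<g_{j+1}$. By Chebyshev's inequality,
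\[
\Prob\big(F(\ell(y_j))\le t<F(\ell(y_{j+1}))\big)\ge1-2\eta .
\]
On this event, Lemma~\ref{lem:path} gives $\tau_1(\ell(y_j))\le n_{1,t}\le\tau_1(\ell(y_{j+1}))$. Hence $n_{1,t}/y_j\to1$ in probability.

Theorem~\ref{thm:clt} thus applies along every sequence of nonexceptional times, and so uniformly over them. The random time is exceptional with probability $o(1)$. This proves (a).

\subsubsection{The anytime algorithm}
Run both algorithms on the same reward sequences. Note that $t_0=o(T)$, and that $\bar\gamma=\sqrt{2\log T}$ satisfies $\bar\gamma/\gamma\to1$. Fix $\epsilon\in(0,1)$, let $f(x)=(1-\epsilon)T$, and put
\[
\lambda_a=\sup\{k\ge1:\xb_a(k)+\bar\gamma/\sqrt k>\ell(x)\},\qquad \sup\emptyset=0 .
\]
Write $\nu=\nu_a(x)$. When $\gamma\sqrt{k/\nu}>\bar\gamma$, the exponential maximal inequality for the reverse martingale $\eb_a$ gives
\[
\Prob(\lambda_a\ge k)\le\Prob\Big(\sup_{j\ge k}\eb_a(j)>\frac{\gamma}{\sqrt\nu}-\frac{\bar\gamma}{\sqrt k}\Big)
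\le\exp\big\{-(\gamma\sqrt{k/\nu}-\bar\gamma)^2/2\big\}.
\]
Hence $\E(\lambda_a-\nu)_+=o(\nu)$, and $\sum_a\lambda_a\le(1-\epsilon)T+o_P(T)$.

Suppose the largest UCB1 index exceeds $\ell(x)$ at every time $s\in[t_0,T-1]$. Then each pull after round $t_0$ goes to an arm $a$ with between $1$ and $\lambda_a$ earlier pulls. This forces $T-t_0\le\sum_a\lambda_a$, which has vanishing probability.

So, with probability tending to one, all UCB1 indices are at most $\ell(x)$ at some time $s\in[t_0,T-1]$. Since $\gamma\le\sqrt{2\log s}$, the log then contains at least $\tau_a(\ell(x))$ rewards of every arm. By Lemma~\ref{lem:path} and \eqref{eq:lln}, these suffice for $F(\ell(x))=(1-\epsilon)T+o_P(T)$ rounds of the replay.

As $\epsilon$ is arbitrary, the replay reaches round $t$ with probability tending to one. It then coincides with Algorithm~\ref{alg} run on the full sequences, and (b) follows from (a). \qed

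\section{Discussion}\label{sec:disc}

Stability of UCB justifies classical inference in all directions only for $o(\log T)$ arms. Beyond that point the data still carry the information of a fixed design, and the reordering estimator recovers it for all $K=o(T)$.

Several questions remain. Theorem~\ref{thm:exact} holds for unstable policies such as MOSS, and when $K$ is proportional to $T$. We have not proved a limit theorem in those cases, although one seems plausible when $u$ is spread over many arms. Our coverage is uniform over directions chosen in advance, and does not extend to directions chosen from the data. Finally, it would be useful to find a substitute for the level in algorithms such as Thompson sampling.

\appendix
\section{Proofs of Corollaries}

\subsection{Proof of Corollary~\ref{cor:opt}}
The log-likelihood ratio of $\mu+sh$ to $\mu$ is
\[
\frac{s}{\sqrt V}\sum_a\frac{u_aS_a(n_{a,t})}{\ns_a}-\frac{s^2}{2V}\sum_a\frac{u_a^2\sigma_a^2\,n_{a,t}}{(\ns_a)^2}
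=\frac{sY}{\sqrt V}-\frac{s^2}2+o_P(1),
\]
by \eqref{eq:mart} and \eqref{eq:window}. The family is thus locally asymptotically normal, and the target moves by $s\,u^\top h=s\sqrt V$. By contiguity, $\hat s_t^2(u)/V\to1$ in probability under each $s$.

Fix $c'>c$. We apply the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW96} with the loss $1\{|y|>c'\}$. It says that the worst-case asymptotic probability of an error larger than $c'\sqrt V$, over finite sets of $s$, is at least $\Prob(|\mathcal N(0,1)|>c')$ for every estimator. For the midpoint of the interval, that probability is at most $\alpha$. Hence $c'\ge z$, and so $c\ge z$. \qed

\subsection{Proof of Corollary~\ref{cor:trim}}
Put $j_a=\cl{(1-\delta)\tau_a(L_t)}$, $j_a^\star=\cl{(1-\delta)\ns_a}$ and $m_a=\cl{(1-\delta/2)\ns_a}$. Define
\[
d_a=\eb_a(j_a)-\eb_a(j_a^\star),\qquad A_a=\Ev\cap\{|\tau_a(L_t)/\ns_a-1|\le\delta/4\}.
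\]
By Lemma~\ref{lem:one}(b), there is $\kappa=\kappa(\delta)>0$ with $\Prob(|\tau_a^\pm/\ns_a-1|>\delta/4)\le T^{-\kappa}$ for large $T$. Splitting according to $B_a$, and using \eqref{eq:doob} and H\"older's inequality,
\begin{equation}\label{eq:t1}
\E[|d_a|;\Ev\setminus A_a]\le C(\ns_a)^{-1/2}T^{-3\kappa/4}+CT^{-9/16}.
\end{equation}

By \eqref{eq:factor}, $L_t$, $j_a$ and $A_a$ are determined by $\mathbf H$. On $A_a$, both $j_a$ and $j_a^\star$ lie in $[\ns_a/4,m_a]$. Let $\phi(\mathbf H)$ be bounded by one and vanish off $A_a$. Define $\mathbf H'$ like $\mathbf H$, after setting $I_a(k)=\infty$ for $k<m_a$. If the modified level is infinite, put $\phi(\mathbf H')=0$. Let $d_a'$ be $d_a$ with $j_a$ computed from $\mathbf H'$.

Permuting the first $m_a$ rewards of arm $a$ leaves $\mathbf H'$ unchanged, so $\E[\phi(\mathbf H')d_a'\,]=0$. If $\tau_a^-\ge m_a$, the modification changes no passage time at levels up to $\ell(x_-)$. In that case either $\mathbf H'=\mathbf H$, or $\phi$ vanishes at both. Taking the supremum over $\phi$ gives
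\begin{equation}\label{eq:t2}
\big\|\E[d_a1_{A_a}\mid\mathbf H]\big\|_1\le4\,\E\Big[\sup_{k\ge\ns_a/4}|\eb_a(k)|;\ \tau_a^-<m_a\Big]\le C(\ns_a)^{-1/2}T^{-3\kappa/4}.
\end{equation}

By \eqref{eq:indep}, the $d_a1_{A_a}$ are independent given $\mathbf H$. By \eqref{eq:doob} and \eqref{eq:window}, their second moments are $o(1/\ns_a)$. Together with \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:l1}, this gives
\[
\sum_au_ad_a=o_P(\sqrt V)+O_P\big(T^{-3\kappa/4}\sqrt{KV}\big)=o_P(\sqrt V).
\]
By Lyapunov's theorem, $\sum_au_a\eb_a(j_a^\star)$ is asymptotically normal with variance $V/(1-\delta)$. Repeat Section~\ref{sec:se} with $\ns_a$ replaced by $(1-\delta)\ns_a$ and $\tau_a^\pm$ by $\cl{(1-\delta)\tau_a^\pm}$. It shows that the squared standard error is $(1+o_P(1))V/(1-\delta)$. \qed

\subsection{Proof of Corollary~\ref{cor:near}}
We have $T/K\le x\le T$. For $y\in[x/2,2x]$, at least $\beta K$ arms have $\nu_a(y)\ge y/(1+2B)^2$. Hence
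\[
f'(y)=\sum_a(\nu_a(y)/y)^{3/2}\ge cK,\qquad c=\beta/(1+2B)^3 .
\]
For fixed $\epsilon\in(0,1/2)$ this gives $f((1-\epsilon)x)\le(1-c\epsilon)T$ and $f((1+\epsilon)x)\ge(1+c\epsilon)T$. By \eqref{eq:lln} and Lemma~\ref{lem:path}, with probability tending to one,
\[
\tau_1(\ell((1-\epsilon)x))\le n_{1,T}\le\tau_1(\ell((1+\epsilon)x)).
\]
Lemma~\ref{lem:one}(b) gives $n_{1,T}/x\to1$ in probability, and Theorem~\ref{thm:clt} applies. \qed

\section{Proof of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:path}}
While some arm $b$ has fewer than $\tau_b(\ell)$ pulls, the largest index exceeds $\ell$. So no arm $a$ with exactly $\tau_a(\ell)$ pulls is chosen. Hence, at times $s<F(\ell)$, all counts are at most $\tau_a(\ell)$ and the largest index exceeds $\ell$. If $F(\ell)$ is finite, then at that time the counts equal $\tau_a(\ell)$ and all indices are at most $\ell$. This proves the first two claims.

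For every $\ell<L_t$ we obtain $n_{a,t}-1<\tau_a(\ell)$, and thus $I_a(n_{a,t}-1)>\ell$. This proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:one}}
The time $\tau$ is the first $k$ with $S(k)\le\gamma\sqrt k\,(\sqrt{k/\nu}-1)$. If $\tau\le c\nu$ with $c<1$, then $S(k)\le-\gamma(1-\sqrt c)\sqrt k$ for some $k\le4T$. Apply the sub-Gaussian maximal inequality on each block $q^j\le k<q^{j+1}$, with $q=1.01$. This gives
\[
\Prob(\tau\le c\nu)\le(1+\log_q4T)\exp\{-\gamma^2(1-\sqrt c)^2/(2q)\}.
\]
Since $0.81/1.01>3/4$, part (a) follows. For integers $k\ge\nu$, the Chernoff bound at time $k$ gives
\[
\Prob(\tau>k)\le\exp\{-\gamma^2(\sqrt{k/\nu}-1)^2/2\}.
\]
These two bounds prove (b).

For (c), let $\G=\sigma(H(\tau))$. The event $\{\tau=k\}$ says that $I(k)\le\ell$ and that the observed order is admissible. The first condition is determined by $H(k)$. Hence the order is uniform on the admissible ones given $\G$, and $\mt(\ell)-\mu=\E[\xi_1\mid\G]$.

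The key inequality is that, for integers $1\le j\le m$,
\begin{equation}\label{eq:swap}
\big\|\E[\eb(j)-\eb(m)\mid\G]\big\|_1\le2\,\E\big[|\eb(j)-\eb(m)|;\ \tau<m\big]\le Cj^{-1/2}\,\Prob(\tau<m)^{3/4}.
\end{equation}
To prove it, let $\tau'=\inf\{k\ge m:I(k)\le\ell\}$, which is finite almost surely. Let $\phi$ be measurable with $|\phi|\le1$. Permuting the first $m$ rewards leaves $H(\tau')$ unchanged, so
\[
\E\big[\phi(H(\tau'))\,(\eb(j)-\eb(m))\big]=0 .
\]
Also, $\phi(H(\tau))=\phi(H(\tau'))$ on $\{\tau\ge m\}$. Subtracting and taking the supremum over $\phi$ gives the first inequality in \eqref{eq:swap}. The second is H\"older's inequality.

Let $m_0=\cl{\nu/100}$, $m_1=\cl{(1-\delta)\nu}$ and $m_2=\cl{(1+\delta)\nu}$. By (b), we may let $\delta\to0$ so slowly that $\Prob(m_1\le\tau\le m_2)\to1$. Put
\[
R'=\E[\xi_1-\eb(m_0)\mid\G].
\]
It is centered, and $\|R'\|_1\le CT^{-9/16}$ by \eqref{eq:swap} and (a). The rest of the error is
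\begin{align*}
R={}&\E[\eb(m_0)-\eb(m_1)\mid\G]+\E[\eb(m_1)-\eb(m_2)\mid\G]\\
&+\big(\E[\eb(m_2)\mid\G]-\eb(m_2)\big)+\big(\eb(m_2)-\eb(\cl\nu)\big).
\end{align*}
Each term is centered and is $O(\nu^{-1/2})$ in $L^4$. It therefore suffices to show that each is $o_P(\nu^{-1/2})$.

For the first term this follows from \eqref{eq:swap}. The second and fourth have variance at most $1/m_1-1/m_2=o(1/\nu)$. The third vanishes on $\{\tau\le m_2\}$, because this event belongs to $\G$, and on it $\eb(m_2)$ is a function of $H(\tau)$. Hence $\|R\|_2=o(\nu^{-1/2})$. \qed

\end{document}
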